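\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Few Reallocations in Perfectly Periodic Windows Scheduling is $\ln\ln H$ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Windows Scheduling, a client of laxity $w$ must transmit at least once every $w$ time steps, and a channel carries one transmission per step. The load $H=\sum 1/w$ is a lower bound on the number of channels. We study perfectly periodic schedules, in which each client is given a channel, a period and an offset. Clients with arbitrary integer laxities arrive and depart. Any change to a client's three parameters is a reallocation. As in earlier work on reallocation, the laxity is not enforced across such a change.

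For every $\eps>0$ we give a deterministic online protocol that makes $O_\eps(1)$ amortized reallocations per event and always uses at most $H+(1+\eps)\ln\ln(H+3)+O_\eps(1)$ channels, where $H$ is the current load. The coefficient $1$ is optimal for perfectly periodic schedules with constant amortized reallocations, even if all events are known in advance. The order $\ln\ln H$ remains optimal if only changes of channel are charged. In contrast, every fixed set of clients has a perfectly periodic schedule on $H+O(1)$ channels, which improves the offline bound $H+O(\ln H)$ of Bar-Noy and Ladner. The term $\ln\ln H$ is the sum of the reciprocals of the primes.
\end{abstract}

\keywords{Reallocation Algorithms, Windows Scheduling, Perfectly Periodic Schedules, Sieve Methods}

\section{Introduction}

The Windows Scheduling problem (WS)~\cite{BL,BLT} asks for the fewest slotted channels on which each client can transmit at least once in every $w$ consecutive steps, where $w$ is the laxity of that client. A client needs a fraction $1/w$ of a channel, so at least $H=\sum 1/w$ channels are required. We are interested in the number of channels needed beyond $H$.

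When clients may leave, no protocol can stay close to the current load without moving some of those who remain. Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT} introduced WS with reallocation to study the trade-off between moves and channels. For laxities that are powers of $2$, they obtained constant amortized reallocations with an additive overhead logarithmic in the number of clients. They left arbitrary laxities open, and they examined the trade-off by simulation.

Their protocols, like the tree schedules of~\cite{BL,BLT,CW}, are \emph{perfectly periodic}: between two changes, a client transmits on one channel at equally spaced times. Such a client stores three numbers, can sleep between its transmissions, and needs a new instruction only when one of the numbers changes.

In this paper we determine the overhead of perfectly periodic schedules with constant amortized reallocations, including its leading constant. It is $\ln\ln H$ channels. If reallocations are free, the overhead is bounded. So the term $\ln\ln H$ is caused by the limit on reallocations.

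The reason is arithmetic. A channel that serves one client with prime period $p$ can only serve periods divisible by $p$. Suppose that the clients of laxity $p$ have load a little below $1$. A channel of their own would be partly idle. Giving them period $p-1$ wastes about $1/p$ of a channel. The remaining option is to fill up their channel with clients of much larger laxity, whose periods can cheaply be made multiples of $p$. This works offline. But the fillers are so numerous that a protocol cannot afford to move them whenever the clients of laxity $p$ come and go. Hence every prime costs $1/p$. Our protocol shows that composite laxities add almost nothing to this cost.

Section~\ref{relwork} reviews earlier work, Section~\ref{model} fixes the model, and Section~\ref{results} lists the results. The protocol is in Section~\ref{protocol}, the lower bounds are in Section~\ref{lower}, and the offline construction is in Section~\ref{offline}.

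\section{Related Work}
\label{relwork}

For a fixed set of clients, Bar-Noy and Ladner~\cite{BL} constructed tree schedules on $H+O(\ln H)$ channels. This is the best published bound in terms of $H$ that we know of. We use their ideas of packing equal periods together and of rounding the leftover laxities to multiples of a power of $2$. For clients that arrive online, never leave and are never moved, Bar-Noy, Ladner and Tamir~\cite{BLT} proved an upper bound of $H+O(\sqrt H)$ and a lower bound of $H+\Omega(\ln H)$. Chan and Wong~\cite{CW} allowed departures and obtained a constant ratio against peak load.

Reallocation problems in scheduling were formulated by Bender et al.~\cite{BFFFG}. For WS, the Classified Reallocation protocol of~\cite{FLMT} makes at most $3/2$ amortized reallocations. For $n$ clients whose laxities are powers of $2$, it exceeds the optimum by $O(\log n)$ channels. Halper, Mosteiro, Rossikova and Wong~\cite{HMRW} extended the model to bandwidth demands and weighted costs. They also made explicit the convention that a laxity may be stretched when its client is reallocated. Both papers charge only for changes of channel. Schedules whose periods are powers of $2$ correspond to OVSF code assignments, and our layout of containers is a version of the sorted layouts used for that problem~\cite{EJMNSW}. For bin packing with arbitrary item sizes, constant repacking allows an asymptotic ratio of about $1.3871$ and no better~\cite{FFR,GGKW}.

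Perfectly periodic schedules have been studied for their approximation quality~\cite{BNP} and for their computational complexity~\cite{JL}. When the gaps of a client may vary, WS on one channel is the pinwheel problem. There, load $5/6$ always suffices~\cite{Kawamura}, load $1$ suffices for two distinct laxities~\cite{HRTV}, and load $1-O(\ln^3 m/m)$ suffices when all laxities are at least $m$~\cite{Fetik}. Our lower bounds do not apply to schedules with varying gaps.

\section{Model}
\label{model}

Each client has a positive integer \defn{laxity} $w$ and a \defn{load} $1/w$. An input starts with no clients and is a sequence of \defn{events}, each of which is the arrival or the departure of one client. \defn{Round} $r$ begins with the $r$-th event, and $H_r$ is the total load of the clients active in that round.

A \defn{reservation} of period $\pi$ is a residue class of time steps modulo $\pi$ on some channel. Its \defn{share} is $1/\pi$. It can be split into $k$ reservations of period $k\pi$, which is how broadcast trees are built. An \defn{allocation} gives the active clients pairwise disjoint reservations, each with period at most the laxity of its client. In this paper a \defn{schedule} is a sequence of allocations, one per round, so all schedules are perfectly periodic.

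A client is \defn{reallocated} when its reservation differs in two consecutive rounds. The reallocation is a \defn{migration} if the channel differs. Following~\cite{HMRW}, a new reservation takes effect at once, and we place no condition on a gap between transmissions that spans a reallocation.

A channel is \defn{used} if some client has a reservation on it. The \defn{excess} $\ex(\sigma)$ of an allocation $\sigma$ is the number of used channels minus the load. For a used channel $R$, let $\idle(R)$ be $1$ minus the total share of its clients. A client of laxity $w$ and period $\pi$ has \defn{loss} $1/\pi-1/w$. Then
\begin{equation}\label{eq:excess}
\ex(\sigma)=\sum_{R\text{ used}}\idle(R)+\sum_{\text{clients}}\text{loss}.
\end{equation}
A client is \defn{exact} if $\pi=w$, and \defn{rounded} otherwise. A rounded client has loss at least $1/w^2$.

\parhead{Facts from Number Theory}
The letters $p$ and $\ell$ denote primes. We use the following standard results.
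\begin{itemize}
\item[(F1)] Residue classes with coprime moduli $\pi$ and $\pi'$ meet in a set of density $1/(\pi\pi')$. So if a channel has a client of period $p$, all periods on it are multiples of $p$.
\item[(F2)] For $x\ge2$ there are $\Theta(x/\ln x)$ primes in $[x,2x)$. Also, $\sum_{p\le x}1/p-\ln\ln x$ tends to a constant (Chebyshev, Mertens).
\item[(F3)] The large sieve~\cite[Theorem~7.14]{IK}. Suppose that a subset of $N$ consecutive integers avoids $\omega(\ell)<\ell$ residue classes modulo each prime $\ell\le Q$. Then it has at most $(N+Q^2)/L$ elements, where
\[
L=\sum_{q\le Q,\ q\text{ squarefree}}\ \prod_{\ell\mid q}\frac{\omega(\ell)}{\ell-\omega(\ell)}.
\]
\item[(F4)] Uniformly in positive integers $k,t$ and in $x\ge2$, the number of primes $p\le x$ for which $kp+t$ is prime is $O\big(\frac{kt}{\varphi(kt)}\cdot\frac{x}{\ln^2x}\big)$~\cite[Theorem~3.12]{HR}. Here $n/\varphi(n)=O(\ln 2n)$.
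\end{itemize}

\section{Our Contributions}
\label{results}

All results concern perfectly periodic schedules, in the model of Section~\ref{model}.

\begin{itemize}
\item A deterministic online protocol for arbitrary laxities, called Factored Reallocation. For each fixed $\eps>0$ it makes $O_\eps(1)$ amortized reallocations, and its excess in every round $r$ is at most $(1+\eps)\ln\ln(H_r+3)+O_\eps(1)$ (Theorem~\ref{thm:upper}). Neither bound depends on the number of clients or on the largest laxity.

\item A matching lower bound. For fixed $0<\theta<1/2$, there are inputs of load at most $X$ on which a budget of $(\ln X)^\theta$ amortized reallocations forces excess $(1-2\theta-o(1))\ln\ln X$ (Theorem~\ref{thm:lower}). This holds also for offline and for randomized protocols.

\item A lower bound for the cost measure of~\cite{FLMT}, in which only migrations are charged. For $2\le c\le\ln X$, a budget of $c$ amortized migrations forces excess $\Omega(\ln\ln X/\ln c)$ on some input of load at most $X$ (Theorem~\ref{thm:migration}).

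\item An allocation with excess $O(1)$ for every fixed set of clients (Theorem~\ref{thm:offline}).
\end{itemize}

The constants in the upper bounds are very large, and we do not study running time.

\section{Factored Reallocation}
\label{protocol}

The protocol is based on the following observation. If $e$ divides $w$, then $w/e$ clients of laxity $w$ exactly fill a reservation of period $e$. Such blocks can share a channel with the blocks of any other laxity divisible by $e$. The clients of laxity $w$ that are left over then have load only about $1/e$. So a laxity with a divisor of intermediate size is easy to pack. All other laxities are small multiples of primes. Their leftover clients are rounded down to the nearest easy number, which is almost always $w-1$. What remains after that has so little load that it can be rounded coarsely.

Throughout this section $0<\eps\le1/2$. Constants in $O(\cdot)$ are absolute, and constants in $O_\eps(\cdot)$ may depend on $\eps$.

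\parhead{Groupers}
A \defn{grouper of size} $s$ keeps a changing set of items partitioned into \emph{groups} of exactly $s$ items and a \emph{remainder}. An \emph{update} inserts or deletes one item. Let $t=\lceil\eps s\rceil\le s$. An inserted item joins the remainder. If the remainder reaches $s+t$ items, then $s$ of them form a new group. If an item is deleted from a group, an item of the remainder takes its position. If there is no such item, the group is dissolved and its other items become the remainder.

After each update the remainder has fewer than $(1+\eps)s$ items. It has $t$ items after a formation and $s-1$ items after a dissolution. Hence each of these operations comes at least $t$ updates after the previous one, or after the start. So $u$ updates cause at most $u/(\eps s)$ formations and dissolutions, and at most $2u/\eps$ \emph{transfers} of items between the remainder and the groups.

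\parhead{Stages}
A \defn{stage} receives a changing set of clients as input. It is specified by a set of accepted laxities, a period $\pi(w)\le w$ for each accepted laxity $w$, a \defn{type} $e(\pi)$ dividing each period $\pi$, and a \defn{frame} $f$ dividing all the types.

For each period $\pi$, a grouper of size $\pi/e(\pi)$ collects the accepted clients with that period into \defn{blocks} of type $e(\pi)$. A block keeps its identity when one of its clients is replaced. For each type $e$, a grouper of size $e/f$ collects the blocks of that type into \defn{containers}.

A container exactly fills a reservation of period $f$. Split the reservation into $e/f$ parts, one for each block, and split each part among the clients of its block. Clients in containers are served in this way. All other input clients form the \defn{output} of the stage and are served elsewhere. This includes the clients of blocks that lie in no container.

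\parhead{Scales}
Let $D=\lceil1/\eps\rceil$. Choose an integer $\Lambda\ge D$ so large that
\[
\lambda:=\ln(\Lambda/24)\ \ge\ \sqrt{(1+\ln D)/\eps},
\]
and let $B=2^\Lambda$. For an integer $i$ write
\[
y=2^i,\qquad z=y^3,\qquad W=y^\Lambda .
\]
\defn{Scale} $i$ consists of the integers in $[W,BW)$. We use the scales $i\ge i_0$, where $i_0$ is sufficiently large in terms of $\eps$. Laxities below these scales are \defn{small}.

An integer of scale $i$ is \defn{splittable} if it has a divisor in $[z,W/z]$. For $w$ in scale $i$, let $m(w)$ be the largest splittable integer of that scale with $m(w)\le w$, and let $g(w)=w-m(w)$. The multiples of $z$ are splittable, and $W$ is one of them. So $m(w)$ exists and $g(w)<z$.

If $w$ is not splittable, then $w=dp$, where $p$ is its largest prime factor and $d<z$. Indeed, if $p<z$, then multiplying the prime factors of $w$ one at a time produces a divisor in $[z,z^2)\subseteq[z,W/z]$. So $p\ge z$, and therefore $p>W/z$. Then $d<Bz\le W/z$, which forces $d<z$.

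\parhead{The Protocol}
Each small laxity has channels of its own, all but one of them full. A hole in a full channel is filled from the non-full one, as in~\cite{FLMT}.

All other clients enter the following pipeline, in which the output of each step is the input of the next. Step~1 is common to all scales. The later steps are run separately for each scale. After an event, the steps are updated in order, and each step handles deletions before insertions.

\begin{enumerate}
\item \emph{Prime stage.} Accept the laxities $w=dp$ with $d\le D$. This representation is unique, since $w>D^2$. Use period $w$, type $p$ and frame $1$.
\item \emph{Cofactor stage.} Accept the non-splittable laxities $w=dp$ with $D<d<z$. Use period $w$, type $d$ and frame $1$.
\item \emph{Divisor stage.} Accept all laxities. Use period $m(w)$ and frame $1$. The type is the least divisor of the period in $[z,W/z]$.
\item \emph{Grid stages} $k=2,3,\dots,\Lambda$. Accept all laxities. Use period $y^k\lfloor w/y^k\rfloor$, type $y^k$ and frame $y$.
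\item \emph{Reserve.} There are $4B$ reserve channels, common to all scales. On each of them, scale $i$ owns the class $2^{i-1}\bmod 2^i$, split into reservations of period $W$. An incoming client takes any free reservation of its scale.
\end{enumerate}

\parhead{Layout of the Containers}
A container of frame $1$ has its own channel for as long as it exists.

The containers of the grid stages are laid out on the half-line $[0,\infty)$, whose unit intervals stand for further channels. A \emph{cell} of scale $i$ is a dyadic interval of length $2^{-i}$. Reversing binary digits identifies the cells of a unit interval with the residue classes modulo $2^i$. Disjoint cells give disjoint classes, also when their scales differ.

The scales are laid out from left to right in decreasing order of $i$, starting at $0$. The containers of scale $i$ occupy a possibly empty run of consecutive cells. This run starts at the first multiple of $2^{-i}$ that is not before the end of the run of scale $i+1$.

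\begin{theorem}\label{thm:upper}
For every $\eps>0$, Factored Reallocation, run with a sufficiently small parameter, has the following guarantees on every input and in every round $r$. It makes $O_\eps(r)$ reallocations up to round $r$, and it uses at most
\[
H_r+(1+\eps)\ln\ln(H_r+3)+O_\eps(1)
\]
channels in round $r$.
\end{theorem}

It suffices to obtain the factor $1+O(\eps)$ with parameter $\eps$. We first bound the cost of a stage and of the layout. The \emph{work} of a stage is the sum of three quantities: the number of updates to its output, the number of times a client is put in a position of a container, and the total number of clients in the containers that are formed or dissolved.

\begin{lemma}\label{lem:stage}
Every stage of the pipeline has the following properties.
\begin{itemize}
\item[(a)] The accepted clients in its output consist of a set of load at most $(1+\eps)/e(\pi)$ for each period $\pi$, and a set of load at most $(1+\eps)/f$ for each type.
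\item[(b)] The first $u$ updates of its input cause $O(Bu/\eps^2)$ work.
\end{itemize}
\end{lemma}
\begin{proof}
The sets in (a) are the remainders of the groupers. A client of period $\pi$ has load at most $1/\pi$, and a block of type $e$ has load at most $1/e$.

For (b), an update that is not accepted causes one unit of work. Fix a type, and suppose that $u'$ of the updates have this type. Let $a$ be the least possible size of a block of this type. Periods of the same type differ by a factor of at most $B$, so its blocks have at most $Ba$ clients.

The groupers of clients make at most $2u'/\eps$ transfers, and they form or dissolve at most $u'/(\eps a)$ blocks. These formations and dissolutions are the updates of the grouper of blocks, which therefore makes at most $2u'/(\eps^2a)$ transfers. An update or transfer of a client accounts for $O(1)$ work. An update or transfer of a block accounts for $O(Ba)$ work. Summing over the types proves (b).
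\qed\end{proof}

\begin{lemma}\label{lem:layout}
The number of channels used by the layout is at most the total share of its containers plus $2$. A container with $n$ clients can be added or removed with $O(Bn)$ reallocations.
\end{lemma}
\begin{proof}
The gap before the run of scale $i$ is shorter than $2^{-i}$, so the gaps have total length at most $1$. This gives the first claim.

A new container of scale $i$ is put at the end of its run. A removed container is replaced by the last one of its run. In both cases the end of the run moves by $2^{-i}$. By induction on decreasing $j<i$, the run of scale $j$ shifts by at most one of its own cells. Such a shift is done by moving one container from one end of the run to the other.

A container of scale $j$ has between $2^{(\Lambda-1)j}$ and $B2^{(\Lambda-1)j}$ clients. So at most $\sum_{j\le i}B2^{(\Lambda-1)j}\le2Bn$ clients are moved.
\qed\end{proof}

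\begin{lemma}\label{lem:grid}
In scale $i$, the clients served by any one grid stage have total loss at most $4B/y$, and the reserve never overflows.
\end{lemma}
\begin{proof}
The divisor stage has at most $BW$ periods and at most $W/z$ types, and every type is at least $z$. By Lemma~\ref{lem:stage}(a), its output has load at most $4BW/y^3$. Grid stage $k$ has at most $BW/y^k$ periods and one type. So its output has load at most $2BW/y^{2k}+2/y$.

The loss of a client in grid stage $k$ is at most $y^k/W$ times its load. For $k=2$ the total is at most $4B/y$. For $3\le k\le\Lambda$ it is at most $2By^{2-k}+2/y\le4B/y$.

The last output has load at most $2B/W+2/y\le4/y$, so it has at most $4BW/y$ clients. This is the number of reservations that scale $i$ owns in the reserve.
\qed\end{proof}

The prime and cofactor stages have no loss, so only the divisor stage remains. The next lemma says that $g(dp)$ is rarely larger than $1$.

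\begin{lemma}\label{lem:sieve}
Fix a scale $i$ and a positive integer $d<z$. Summing over the primes $p$ for which $dp$ lies in scale $i$,
\[
\sum_p\frac1p=O\Big(\frac1i\Big)
\qquad\text{and}\qquad
\sum_p\frac{\max\{g(dp)-1,0\}}{p}=O\Big(\frac1{\lambda^2 i}\Big).
\]
\end{lemma}
\begin{proof}
The range $[W/d,BW/d)$ of $p$ is the union of $\Lambda$ intervals $[x,2x)$ with $x\ge W/z\ge W^{3/4}$. Since $\ln W=\Lambda i\ln2$, the first bound follows from (F2).

For the second bound, it suffices to show that for each of these intervals and each integer $1\le h<z$,
\begin{equation}\label{eq:tail}
\#\{p\in[x,2x):g(dp)>h\}=O\Big(\frac{x}{h^2\lambda^2\ln W}\Big).
\end{equation}
We then divide by $x$, and sum over $h$ and over the $\Lambda$ intervals.

Let $Z=W^{1/8}$ and $Q=Z^3$, so that $Q^2\le x$. Let $\mathcal P$ be the set of primes in $(z,Z]$. The primes counted in~\eqref{eq:tail} avoid the class $0$ modulo every prime $\ell\le Q$. None of $dp,dp-1,\dots,dp-h$ is splittable, so none of these numbers has a factor in $\mathcal P$. A prime $\ell\in\mathcal P$ does not divide $d$. Hence the primes counted avoid $h+1<\ell$ classes modulo $\ell$.

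Apply (F3) with $\omega(\ell)=h+1$ for $\ell\in\mathcal P$ and $\omega(\ell)=1$ otherwise. A squarefree $q$ with $\nu$ factors in $\mathcal P$ contributes at least $(h+1)^\nu/q\ge h^2\binom\nu2/q$ to $L$. Writing $q=n\ell\ell'$ for each pair of such factors gives
\[
L\ \ge\ h^2\sum_{\substack{n\le Z\\ n\text{ squarefree}}}\frac1n
\sum_{\substack{\ell<\ell'\text{ in }\mathcal P\\ \ell,\ell'\nmid n}}\frac1{\ell\ell'} .
\]
By (F2), $\sum_{\ell\in\mathcal P}1/\ell$ tends to $\ln(\ln Z/\ln z)=\lambda$ as $i$ grows. Every term of this sum is below $1/z$, and at most $\Lambda$ primes of $\mathcal P$ divide $n$. So the inner sum tends to $\lambda^2/2$ uniformly in $n$, and it is at least $\lambda^2/4$ for $i\ge i_0$.

The sum of $1/n$ over squarefree $n\le Z$ is at least $(\ln Z)/\zeta(2)$. Thus $L=\Omega(h^2\lambda^2\ln W)$, which proves~\eqref{eq:tail}.
\qed\end{proof}

\begin{lemma}\label{lem:loss}
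In any round, let $L_i$ be the total loss of the clients served by the divisor stage of scale $i$. Then:
\begin{itemize}
\item[(a)] $L_i$ is at most $W^{-1/2}$ times the load of the clients of scale $i$;
\item[(b)] $L_i=O_\eps(1/i)$;
\item[(c)] $\sum_{i\le I}L_i\le(1+O(\eps))\ln I+O_\eps(1)$ for every $I\ge i_0$.
\end{itemize}
\end{lemma}
\begin{proof}
The loss of a client of laxity $w$ is its load times $g(w)/m(w)$. This factor is at most $z/W\le W^{-1/2}$, which gives (a). The factor is also at most $(1+\eps)g(w)/w$, and it is zero if $w$ is splittable.

A non-splittable client that reaches the divisor stage was accepted by one of the two earlier stages. By Lemma~\ref{lem:stage}(a), such clients come from three sources.

\emph{Remaining blocks of the cofactor stage.} There are fewer than $z$ types, so these clients have load at most $2z$. Their loss is at most $2z^2/W\le2^{-i}$.

\emph{Remaining clients of the cofactor stage.} For each laxity $dp$ with $D<d<z$, these have load at most $2/d$. By Lemma~\ref{lem:sieve} and $\lambda\ge1$, their loss is at most
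\[
\sum_{D<d<z}\frac4{d^2}\sum_p\frac{g(dp)}p=O(\eps/i).
\]

\emph{Output of the prime stage.} For $d\le D$, let $x_{dp}$ be the load of laxity $dp$ in this output. The type $p$ has at most $D$ periods. Therefore, over all scales together,
\begin{equation}\label{eq:prime}
\sum_{d\le D}x_{dp}\le(1+\eps)(1+D/p)\le(1+\eps)^2 .
\end{equation}
We use $g\le1+\max\{g-1,0\}$. By Lemma~\ref{lem:sieve} and the choice of $\lambda$, the second term contributes $O\big(\sum_{d\le D}1/(d\lambda^2i)\big)=O(\eps/i)$. The first term contributes at most
\[
M_i=(1+\eps)\sum_{d\le D}\ \sum_{p:\ dp\text{ in scale }i}\frac{x_{dp}}{dp}.
\]

Altogether $L_i\le M_i+O(\eps/i)+2^{-i}$. Lemma~\ref{lem:sieve} gives $M_i=O_\eps(1/i)$, which proves (b). By~\eqref{eq:prime} and (F2),
\[
\sum_{i\le I}M_i\le(1+\eps)^3\sum_{p<2^{\Lambda(I+1)}}\frac1p\le(1+\eps)^3\ln I+O_\eps(1),
\]
which proves (c).
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
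The non-full channels of the small laxities and the reserve channels number $O_\eps(1)$. Every container fills its reservation completely. So Lemmas~\ref{lem:layout} and~\ref{lem:grid} give
\begin{equation}\label{eq:total}
\ex\le O_\eps(1)+\sum_i\big(L_i+4B\Lambda2^{-i}\big)=O_\eps(1)+\sum_iL_i .
\end{equation}
Let $I=\max\{i_0,\lceil\log_2(H_r+3)\rceil\}$. By Lemma~\ref{lem:loss}(a), the scales above $I$ contribute at most $2^{-I}H_r\le1$. By Lemma~\ref{lem:loss}(c), the other scales contribute at most $(1+O(\eps))\ln\ln(H_r+3)+O_\eps(1)$.

For the reallocations, note that the pipeline is $\Lambda+2$ stages deep. Applying Lemma~\ref{lem:stage}(b) at each depth shows that the total work up to round $r$ is $O_\eps(r)$. Small laxities cause at most one reallocation per event. Any other reallocated client has been put in a position of a container, has entered the reserve, or has moved with its container. The first two cases are counted in the work. By Lemma~\ref{lem:layout}, the third is at most $O(B)$ times the work.
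\qed\end{proof}

The objective function of~\cite{FLMT} is the number of amortized migrations plus the ratio of used channels to $\lceil H_r\rceil$. Theorem~\ref{thm:upper} bounds both terms.

\begin{corollary}
For arbitrary laxities, Factored Reallocation with a fixed parameter keeps this objective below an absolute constant in every round with $H_r>0$.
\end{corollary}

\section{Lower Bounds}
\label{lower}

The inputs in this section are fixed in advance, and the bounds apply to every schedule for them, however it is computed.

\begin{theorem}\label{thm:lower}
Fix $0<\theta<1/2$ and $\delta>0$. For every sufficiently large $X$, there is an input whose load never exceeds $X$ and which has the following property. Let $E$ be its number of events. Every perfectly periodic schedule with at most $(\ln X)^\theta E$ reallocations has excess at least $(1-2\theta-\delta)\ln\ln X$ in some round. The same holds for random schedules, with reallocations and excess replaced by their expectations.
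\end{theorem}

\parhead{Parameters}
Choose an integer $J\ge10$ so large that $\eta=1/J$ satisfies $2\theta+\eta<1$ and $(1-5\eta)(1-2\theta-\eta)>1-2\theta-\delta$. Let $c=(\ln X)^\theta$, and put
\[
\gamma=\frac{\eta^2}7,\qquad
A=\Big\lceil\frac4{\eta\gamma}\Big\rceil,\qquad
K=\Big\lceil\frac{2(2c+1)}{\eta\gamma}\Big\rceil,\qquad
P=\exp\big((\ln X)^{2\theta+\eta}\big).
\]
For large $X$, the number $P$ exceeds every fixed power of $\ln X$.

Call a prime $p\in[P,X]$ \defn{good} if no interval $[kp,kp+Ak)$ with $1\le k\le K$ contains a prime other than $p$. If $p$ is not good, then $kp+t$ is prime for one of at most $AK^2$ pairs $(k,t)$ with $1\le t<Ak$. Apply (F4) on dyadic intervals. It shows that the primes of $[P,X]$ that are not good have reciprocal sum $O(AK^2\ln\ln X/\ln P)=o(1)$. Hence
\begin{equation}\label{eq:S}
S:=\sum_{p\text{ good}}\frac1p=(1-2\theta-\eta)\ln\ln X+o(1).
\end{equation}

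\parhead{The Input}
The input consists of $N$ \emph{epochs}, where $N$ is a multiple of $Jp^2$ for every good $p$. For each good $p$, divide the epochs into \emph{cycles} of $Jp^2$ consecutive epochs. The first $(J-1)p^2$ epochs of a cycle are \emph{high}: in them there are $\lfloor(1-\eta)p\rfloor$ clients of laxity $p$. The last $p^2$ epochs are \emph{low}: in them there is no client of laxity $p$.

The required arrivals and departures occur one by one at the start of each epoch. The allocation of an epoch is the one in force after these events. An epoch without events keeps the previous allocation. The load never exceeds $X$, and
\begin{equation}\label{eq:events}
E\le\sum_{p\text{ good}}2p\cdot\frac N{Jp^2}=2\eta NS .
\end{equation}

\parhead{Dividing the Excess among the Primes}
Let $p$ be good. A client is \defn{$p$-light} if its laxity is not $p$ and its period is $kp$ for an integer $k\le K$. A reservation is \defn{$p$-heavy} if its period is $kp$ for an integer $k>K$. Light clients have a large loss, and heavy reservations are expensive to change.

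A used channel is \defn{$p$-aligned} if the periods divisible by $p$ account for at least a fraction $\eta/2$ of the total share of its clients. Every period has at most $\log_2X$ prime factors. So a channel is aligned with at most $M=(2/\eta)\log_2X$ primes. For an allocation $\sigma$, define
\begin{align*}
u_p(\sigma)={}&\frac{\#\{\text{rounded clients of laxity }p\}}{p^2}
+\frac A{4p}\cdot(\text{total share of the $p$-light clients})\\
&+\frac1M\sum_{R\ p\text{-aligned}}\idle(R).
\end{align*}

\begin{lemma}\label{lem:charge}
Every allocation $\sigma$ for this input satisfies $\sum_{p\text{ good}}u_p(\sigma)\le\ex(\sigma)$.
\end{lemma}
\begin{proof}
The third terms add up to at most the total idle share. By~\eqref{eq:excess}, it remains to show that no client is charged more than its loss. This is clear for a client that is not light for any prime.

Since $K<P$, a client is $p$-light for at most one good $p$. Suppose that such a client has laxity $q$ and period $\pi=kp$. As $q$ is prime and $p$ is good, $q\ge k(p+A)$. Using $4\le A\le p$, its loss is
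\[
\frac1\pi\Big(1-\frac\pi q\Big)\ge\frac1\pi\cdot\frac A{p+A}\ge\frac A{4p\pi}+\frac1{p\pi}\ge\frac A{4p\pi}+\frac1{q^2}.
\]
This pays for its contributions to $u_p$ and to $u_q$.
\qed\end{proof}

\begin{lemma}\label{lem:change}
Let $\sigma$ be the allocation of a high epoch of $p$, and let $\sigma'$ be that of a low epoch. Suppose that $u_p(\sigma)<(1-3\eta)/p$ and $u_p(\sigma')<1/(\eta p)$. Then the $p$-heavy reservations that are occupied in exactly one of $\sigma$ and $\sigma'$ have total share at least $\gamma$.
\end{lemma}
\begin{proof}
Suppose that their total share is less than $\gamma$. In both allocations $u_p<1/(\eta p)$. So in each of them the $p$-light clients have total share at most $4/(A\eta)\le\gamma$, and the $p$-aligned channels have total idle share at most $M/(\eta p)\le\gamma$.

In $\sigma$, at least $\lfloor(1-\eta)p\rfloor-(1-3\eta)p\ge\eta p$ clients of laxity $p$ are exact. Let $R$ range over the channels that carry them, and let $x_R$ be their total share on $R$. Then
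\[
\eta\le\sum_Rx_R\le1-\eta .
\]
By (F1), all periods on $R$ in $\sigma$ are multiples of $p$, so $R$ is $p$-aligned in $\sigma$.

Let $U_R$ be the union of the $p$-heavy reservations on $R$ that are occupied in both allocations. Its density is $1-x_R-b_R$. Here $b_R$ is the sum of the idle share of $R$ in $\sigma$, its $p$-light share in $\sigma$, and its $p$-heavy share that is occupied only in $\sigma$. Thus $\sum_Rb_R\le3\gamma$. In particular $U_R$ has density at least $\eta-3\gamma\ge\eta/2$. So $R$ is used and $p$-aligned in $\sigma'$ too.

We next bound the share on $R$ in $\sigma'$ of the periods not divisible by $p$. The set $U_R$ lies in the $(1-x_R)p$ classes modulo $p$ that the exact clients of laxity $p$ do not use in $\sigma$. By averaging, one of these classes $V$ satisfies
\[
\text{density}(V\setminus U_R)\le\frac{b_R}{(1-x_R)p}\le\frac{b_R}{\eta p}.
\]
By (F1), a reservation whose period $\pi$ is not divisible by $p$ meets $V$ in density $1/(\pi p)$. In $\sigma'$, such reservations on $R$ are disjoint from each other and from $U_R$. Hence their total share is at most $b_R/\eta$.

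The complement of $U_R$ has density at least $x_R$. In $\sigma'$ it consists of idle time, $p$-light clients, $p$-heavy reservations occupied only in $\sigma'$, and periods not divisible by $p$. Summing over $R$ gives
\[
\eta\le\sum_Rx_R\le3\gamma+\frac{3\gamma}\eta\le\frac{6\gamma}\eta=\frac{6\eta}7,
\]
a contradiction.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
A \emph{change} is the taking or the giving up of a reservation by a client. An event causes one change, and a reallocation causes two. So there are at most $(2c+1)E$ changes.

Fix a cycle of a good prime $p$. Let $\Delta$ be the total share of the changes to $p$-heavy reservations during this cycle. We claim that, summing over the allocations of its epochs,
\begin{equation}\label{eq:cycle}
\sum u_p\ \ge\ (1-4\eta)Jp-\frac{Jp}\gamma\,\Delta .
\end{equation}
If every high epoch has $u_p\ge(1-3\eta)/p$, the sum is at least $(J-1)(1-3\eta)p\ge(1-4\eta)Jp$. If every low epoch has $u_p\ge1/(\eta p)$, the sum is at least $Jp$. In the remaining case $\Delta\ge\gamma$ by Lemma~\ref{lem:change}, and the right side is negative.

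Now add~\eqref{eq:cycle} over all good primes and all their cycles. A change of period $\pi$ contributes to $\sum p\Delta$ the sum of $p/\pi$ over the good primes $p$ for which it is $p$-heavy. If there is one such prime, this is at most $1/K$. If there are several, every term is at most $1/P$, so the sum is at most $(\log_2X)/P\le1/K$.

By Lemma~\ref{lem:charge}, \eqref{eq:events} and the choice of $K$, the excesses of the $N$ epochs add up to at least
\[
(1-4\eta)NS-\frac J\gamma\cdot\frac{(2c+1)E}K\ \ge\ (1-5\eta)NS .
\]
So some epoch has excess at least $(1-5\eta)S$, and~\eqref{eq:S} gives the theorem. The estimate is linear in the number of changes, so it also holds in expectation.
\qed\end{proof}

Taking $\theta$ and $\delta$ small, and using Theorem~\ref{thm:upper}, we obtain the sharp constant.

\begin{corollary}
Consider the numbers $\alpha\ge0$ for which some perfectly periodic protocol with constant amortized reallocations always uses at most $H_r+\alpha\ln\ln(H_r+3)+O(1)$ channels. Their infimum is $1$.
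\end{corollary}

\parhead{Charging Only for Migrations}
In~\cite{FLMT,HMRW}, rescheduling within a channel is free. This does not change the order of the excess.

\begin{theorem}\label{thm:migration}
There is an absolute constant $\kappa>0$ with the following property. For all sufficiently large $X$ and all $2\le c\le\ln X$, there is an input whose load never exceeds $X$, on which every perfectly periodic schedule with at most $c$ amortized migrations has excess at least $\kappa\ln\ln X/\ln c$ in some round.
\end{theorem}
\begin{proof}
Let $\Gamma=\lceil Cc\rceil$ for a large absolute constant $C$. Let $V_j=\Gamma^j$, for those $j$ with $\ln X\le V_j\le X/2$. \emph{Class} $j$ consists of the $n_j$ primes in $[V_j,2V_j)$ and of the clients with these laxities. By (F2) and the choice of $C$,
\[
\sum_{j'<j}n_{j'}\le\frac{n_j}{100},
\qquad
S:=\sum_j\frac{n_j}{V_j}=\Theta\Big(\sum_j\frac1{j\ln\Gamma}\Big)=\Omega\Big(\frac{\ln\ln X}{\ln c}\Big).
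\]

The input has $N$ epochs as before, where $N$ is a multiple of every $2V_j^2$. A cycle of class $j$ has $V_j^2$ high epochs followed by $V_j^2$ low epochs. Each prime $p$ of the class has $\lfloor p/2\rfloor$ clients in a high epoch and none in a low epoch. The number of events is $E\le NS$. We may assume that the excess never exceeds $\ln\ln X$, which is at most $n_j/100$ for every $j$.

Fix a cycle of class $j$, and write $n=n_j$ and $V=V_j$. Let $\Delta$ be the total load of the clients of higher classes that enter or leave a channel during the cycle, counted with multiplicity. We claim that if class $j$ has total loss below $n/(100V)$ in some high epoch of the cycle, then $\Delta\ge n/5$.

In that epoch fewer than $nV/25$ clients of class $j$ are rounded, and they have load at most $n/25$. So the exact clients of class $j$ have load at least $n/3-n/25$. Let $R$ range over their channels, and let $x_R$ be their load on $R$. By (F1), those on one channel all have the same laxity, so $x_R\le1/2$.

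Let $h_R$ be the load of the higher classes on $R$, and write $1=x_R+h_R+b_R$. The term $b_R$ consists of rounded clients of class $j$, clients of lower classes, and excess. Hence $\sum_Rb_R\le3n/50$.

Let $h'_R$ be the load of the higher classes on $R$ in a fixed low epoch of the cycle. If $R$ is then unused, $h_R-h'_R=h_R\ge x_R-b_R$. If $R$ is used, write $1=h'_R+b'_R$. Then $h'_R-h_R\ge x_R-b'_R$, and the terms $b'_R$ add up to at most $n/50$. Therefore
\[
\Delta\ge\sum_R|h_R-h'_R|\ge\frac n3-\frac n{25}-\frac{3n}{50}-\frac n{50}\ge\frac n5,
\]
which proves the claim.

It follows that the losses of class $j$ over the epochs of any cycle add up to at least $nV/100-V\Delta/20$. Clients enter or leave channels at most $(2c+1)E$ times. Each time, a client of laxity $w$ contributes $\sum V_j/w\le2/\Gamma$ to $\sum V\Delta$, where $j$ ranges over the classes below its own. So the excesses of all the epochs add up to at least
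\[
\frac{NS}{200}-\frac{(2c+1)NS}{10\,\Gamma}\ge\frac{NS}{400}.
\]
Hence some epoch has excess at least $S/400$.
\qed\end{proof}

\section{Unlimited Reallocations}
\label{offline}

If reallocations are free, each round can be solved on its own. Clients of very large laxity can then be used as fillers, and the term $\ln\ln H$ disappears.

\begin{theorem}\label{thm:offline}
Every finite set of clients of load $H$ has a perfectly periodic allocation on $H+O(1)$ channels.
\end{theorem}
\begin{proof}
Let $T$ be the largest integer with $T\ge3$ for which the clients of laxity at least $T^4$ have load at least $2T$. Call these clients \emph{fillers}. If there is no such integer, put $T=2$ and skip the first step below. In both cases, the clients of laxity at least $(T+1)^4$ have load less than $2(T+1)$.

\emph{Laxities up to $T$.} Give each laxity $w\le T$ its own channels, with period $w$, so that at most one of them is not full. The free reservations have total share at most $T$. We fill them with fillers, one reservation at a time. The unused fillers always have load at least $T$.

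Consider a free reservation of period $w$. For an unused filler of laxity $q$, define integers $a$ and $b$ by
\[
T2^b\le q/w<2T2^b,\qquad a=\lfloor q/(w2^b)\rfloor .
\]
Then $T\le a<2T$ and $2^b>T^2/2$. With period $aw2^b$, the loss of this filler is at most $1/T$ times its share.

Group the unused fillers with the same pair $(a,b)$ into blocks of $a$ clients. Such a block fills a reservation of period $w2^b$. The fillers left outside the blocks have load at most $T\sum_{2^b>T^2/2}2^{-b}\le4/T$. So the blocks have total share at least $T-4/T\ge1/w$.

The share of each block is $1/w$ times a negative power of $2$. Therefore, in non-increasing order of share, an initial segment of the blocks fills the free reservation exactly. We use this segment and leave the other fillers unused. At the end these channels have no idle time, and their total loss is at most $T\cdot(1/T)=1$.

\emph{The other clients.} Insert all remaining clients into Factored Reallocation with $\eps=1/2$. By~\eqref{eq:total}, the excess is at most $O(1)+\sum_iL_i$. Every non-empty scale has $W>T/B$. The scales with $T/B<W<(T+1)^4$ satisfy
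\[
\frac{\log_2T}\Lambda-1<i<\frac{4\log_2(T+1)}\Lambda ,
\]
so they contribute $\sum O(1/i)=O(1)$ by Lemma~\ref{lem:loss}(b). By Lemma~\ref{lem:loss}(a), the scales with $W\ge(T+1)^4$ contribute at most $2(T+1)/(T+1)^2\le1$.
\qed\end{proof}

\parhead{Discussion}
Theorems~\ref{thm:lower} and~\ref{thm:offline} show that a perfectly periodic protocol can keep its excess bounded. But on some inputs of load at most $X$, it must then make at least $(\ln X)^{1/2-o(1)}$ amortized reallocations. We do not know how many suffice. We also leave open the leading constant when only migrations are charged, and whether Theorem~\ref{thm:upper} holds with a worst-case bound on the reallocations per event.

\end{document}
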